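# Causal Global Linearization of Contracting Control Systems Using the Koopman Operator: Sharp Regularity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable, nonresonant nonlinear system with a constant input is globally linearized by its Koopman eigenfunctions. We determine how much of this survives when the input varies in time. The linearization may have any finite dimension, and its encoder, decoder and system matrix may depend on the whole past of the input. We treat smooth control-affine systems with bounded inputs that contract a ball uniformly. Let $\underline\nu$ and $\overline\nu$ be the infimum and the supremum, over periodic inputs, of the ratio of the fastest to the slowest decay rate. For Hölder exponents $\alpha,\beta\le1$ of the encoder and decoder, an exact causal linearization exists whenever $\alpha\beta<1/\overline\nu$. Under an explicit and generic Lie-algebraic condition, none exists when $\alpha\beta>1/\overline\nu$, even with a finite preview of the input. For decoders of higher smoothness $\beta$, with $\alpha\beta>\underline\nu$, a causal linearization exists if and only if the system has an input-independent bilinear embedding. This second threshold cannot be lowered in general.

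## I. Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables [1]. Its use in control rests on finite-dimensional models: the state is encoded into a vector, the vector is propagated linearly, and the state is decoded from it. For an autonomous system with an exponentially stable, nonresonant equilibrium point, the principal Koopman eigenfunctions provide such a model, and it is exact, smooth and global [2].

Katayama, Mauroy and Susuki [3] asked for a corresponding theory with inputs. Under nonresonance and spectral spread conditions, they obtained a linearizing map $\psi^u$ that is continuous in a constant input $u$. They also observed that a varying input adds the nonlinear term ${\rm D}_u\psi^u\,\dot u$ to the transformed equation, and so they turned to maps that do not depend on $u$. Such maps are rare. Even if the dimension is increased, they exist only when the vector fields generate a finite-dimensional Lie algebra [4].

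A large class of models lies between these two cases. The map could compensate for the extra term by using derivatives of the input, delayed inputs, or the state of a filter driven by the input. Input-dependent dictionaries and nonlinear decoders are already used in data-driven modeling [5], [6]. What real-time use requires is *causality*: the model may not depend on inputs that have not yet been chosen. This paper asks when an exact causal linearization exists.

We consider smooth control-affine systems that contract a ball uniformly (Assumptions 1 and 2). This includes every drift with an exponentially stable equilibrium, on arbitrarily large compact parts of its basin, if the inputs are small enough. The answer depends on the product $\alpha\beta$ of the smoothness exponents of the encoder and the decoder, where $\alpha\le1$. Two thresholds appear. Both are given by the spectral spread of [2], [3], evaluated along periodic inputs.

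1. If $\beta\le1$ and $\alpha\beta<1/\overline\nu$, a causal linearization exists without any increase of dimension (Theorem 1).
2. If $\beta\le1$ and $\alpha\beta>1/\overline\nu$, a generic system has no causal linearization of any finite dimension, even with finite preview (Theorems 2 and 3).
3. If $\alpha\beta>\underline\nu$, a causal linearization exists exactly when an input-independent bilinear embedding does (Theorem 4). No genericity is assumed here.

The first two statements are the main result. They identify the optimal regularity for generic systems and show that additional observables do not improve it. No nonresonance condition or common equilibrium is needed.

After the preliminaries below, Section II defines causal linearizations. Section III treats the Hölder threshold and Section IV the smooth one. Section V gives examples, and Section VI concludes. The proofs are collected in the Appendix.

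### A. Preliminary

*Notations.* The Koopman generator of a vector field $Y$ is $L_Yf={\rm D}f\cdot Y$. Push-forward and pull-back by a map $S$ are written $S_*$ and $S^*$. For $\beta=k+b$ with $k\in\mathbb N_{\ge0}$ and $0<b\le1$, the space $\mathcal H^\beta$ consists of maps with bounded derivatives up to order $k$ whose $k$-th derivative is $b$-Hölder. Thus $\mathcal H^1$ means bounded and Lipschitz. The symbol $\asymp$ denotes equality up to uniformly bounded positive factors. A set is *residual* if it contains a countable intersection of open dense sets.

*Linear Cocycles.* Let $\sigma$ be a homeomorphism of a compact metric space $(\Sigma,{\rm dist})$. We use two known results.

**Proposition 1** (Kalinin [7, Theorem 1.4]). *Suppose that there are $C>0$ and $\zeta\in(0,1)$ with the following closing property. For all $\omega\in\Sigma$ and $m\ge1$, there are points $p=\sigma^mp$ and $\omega'$ such that, with $\delta={\rm dist}(\omega,\sigma^m\omega)$,*
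$$
{\rm dist}(\sigma^ip,\sigma^i\omega')\le C\zeta^i\delta,\qquad {\rm dist}(\sigma^i\omega',\sigma^i\omega)\le C\zeta^{m-i}\delta,\qquad 0\le i\le m .
$$
*Let $J:\Sigma\to GL(n,\mathbb R)$ be Hölder continuous. Then the Lyapunov exponents of $J_m(\omega)=J(\sigma^{m-1}\omega)\cdots J(\omega)$ with respect to any ergodic measure can be approximated simultaneously, and arbitrarily well, by those at a periodic point.*

**Proposition 2** (Schreiber [8]). *If $f_m:\Sigma\to\mathbb R$ are continuous and $f_{m+l}\le f_m+f_l\circ\sigma^m$, then*
$$
\lim_{m\to\infty}\frac1m\max_\Sigma f_m=\sup_{\mu\ {\rm ergodic}}\ \lim_{m\to\infty}\frac1m\int f_m\,d\mu .
$$

## II. Koopman Operators for Time-Varying Inputs

### A. Contracting Control Systems

Consider
$$
\dot x=F^{u(t)}(x):=F(x)+\sum_{i=1}^du_i(t)G_i(x),\qquad x\in\mathbb X,\quad u(t)\in\mathbb U. \tag{1}
$$
Here $\mathbb X\subset\mathbb R^n$ is a closed ball centered at the origin, and $F,G_1,\dots,G_d$ are $C^\infty$. The set $\mathbb U\subset\mathbb R^d$, $d\ge1$, is compact and convex with $0\in{\rm int}\,\mathbb U$. Inputs are measurable functions $u:\mathbb R\to\mathbb U$. The real Lie algebra generated by $F,G_1,\dots,G_d$ is denoted by $\mathfrak g$.

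**Assumption 1.** *For all $x\in\partial\mathbb X$ and $a\in\mathbb U$, we have $x^\top F^a(x)<0$.*

The solution maps $S^u_{t,s}:\mathbb X\to\mathbb X$ from time $s$ to time $t\ge s$ are then smooth embeddings.

**Assumption 2.** *There are $C,c>0$ such that $\|{\rm D}S^u_{t,s}(x)\|\le Ce^{-c(t-s)}$ for all $u$, $x$ and $t\ge s$.*

Assumption 2 holds if and only if $\sup_{u,x}\|{\rm D}S^u_{L,0}(x)\|<1$ for some $L$. The two assumptions therefore define an open set of systems. Everything below is invariant under smooth changes of coordinates, so $\mathbb X$ may also be a diffeomorphic image of a ball on whose boundary all $F^a$ point strictly inward.

A *pulse of length $T$* is a $C^\infty$ input $w$ with values in ${\rm int}\,\mathbb U$ and compact support in $(0,T)$. We write $S_w=S^w_{T,0}$. In the weak-$*$ topology, the inputs on $[0,T]$ form a compact set in which the pulses are dense. The map $u\mapsto S^u_{t,s}\in C^\infty(\mathbb X,\mathbb R^n)$ is continuous in this topology, because (1) and its variational equations are affine in $u$ (see [9, Chap. 2]).

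### B. Spectral Spread and Koopman Eigenfunctions

For a $\tau$-periodic input $v$, the map $P=S^v_{\tau,0}$ has a unique fixed point $x_*$. Order the eigenvalues of ${\rm D}P(x_*)$ so that $1>|\rho_1|\ge\dots\ge|\rho_n|>0$.

**Definition 1.** The *spectral spread* of $v$ and its extreme values are
$$
\nu(v)=\frac{\log|\rho_n|}{\log|\rho_1|},\qquad \underline\nu=\inf_{v\ \rm periodic}\nu(v),\qquad \overline\nu=\sup_{v\ \rm periodic}\nu(v).
$$

We have $1\le\underline\nu\le\overline\nu<\infty$. For a pulse $v$, we let $\nu(v)$ be the spread of its periodic repetition. By density and continuity, pulses give the same infimum and supremum. For a constant input, the inequality $k>\nu(v)$ is the $k$-spectral spread condition of [3] for all eigenvalues.

**Remark 1.** Let $F$ have an exponentially stable equilibrium point. Any compact subset of its basin lies in a diffeomorphic ball $\mathbb X$ on whose boundary $F$ points inward. To obtain $\mathbb X$, transport a small Lyapunov ellipsoid backward along a complete positive rescaling of $F$. For large $L$, the maxima of $L^{-1}\log\|({\rm D}S^0_{L,0})^{\pm1}\|$ are close to the values given by the extreme eigenvalues of the equilibrium, and this persists for small inputs. Hence both assumptions hold for small $\mathbb U$, and $\overline\nu\to\nu(0)$ as $\mathbb U$ shrinks to $\{0\}$.

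We need three objects associated with the Koopman operator $f\mapsto f\circ P$. They are familiar from normal form theory (cf. [2]). We include a proof that allows resonances.

**Lemma 1.** *Under Assumptions 1 and 2, the following $C^\infty$ objects exist on $\mathbb X$ for every periodic input:*

1. *a complex function $\phi$ with $\phi\circ P=\rho_1\phi$ and ${\rm D}\phi$ nowhere zero;*
2. *a nowhere vanishing complex vector field $X$ with ${\rm D}P\cdot X=\rho_n\,X\circ P$;*
3. *an embedding $y:\mathbb X\to\mathbb R^q$ with $y\circ P=My$, where all eigenvalues of the matrix $M$ have modulus at least $|\rho_n|$.*

*Proof.* See Appendix A. ∎

Thus $\phi$ is a slowest principal eigenfunction, and $X$ is a direction of fastest contraction.

### C. Causal Linearization

**Definition 2.** A *causal linearization of dimension $N$* assigns to each $C^\infty$ input $u$ with bounded derivatives, and to each time $t$, an encoder $\psi^u_t:\mathbb X\to\mathbb R^N$, a decoder $\gamma^u_t:\mathbb R^N\to\mathbb R^n$, and a matrix $A^u(t)$ that is locally integrable in $t$. They must satisfy the following conditions.

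1. $\gamma^u_t\circ\psi^u_t={\rm id}_{\mathbb X}$.
2. Along every solution of (1), $z(t)=\psi^u_t(x(t))$ is a solution of
$$
\dot z=A^u(t)z. \tag{2}
$$
3. $\psi^u_t$, $\gamma^u_t$ and $A^u(t)$ depend on $u$ only through $u|_{(-\infty,t]}$.

The linearization is of *class $(\alpha,\beta)$*, where $0<\alpha\le1$ and $\beta>0$, if for each $u$
$$
\sup_{t\ge0}\big(\|\psi^u_t\|_{\mathcal H^\alpha}+\|\gamma^u_t\|_{\mathcal H^\beta}\big)<\infty .
$$
If dependence on $u|_{(-\infty,t+h]}$ is allowed in condition 3, we speak of a linearization *with preview $h$*.

Models $\dot z=Az+Bu$ are included by adding a constant coordinate. Bilinear and parameter-varying models are included as well. The matrix may not depend on the state, since (2) would then not be linear. Some bound uniform in $t$ is essential, because otherwise one could encode a trajectory by its initial state. The bound may depend on the input.

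## III. The Hölder Threshold

### A. Global Linearization Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha,\beta\in(0,1]$ satisfy $\alpha\beta<1/\overline\nu$. Then (1) has a causal linearization of class $(\alpha,\beta)$ and dimension $n$. It is defined for all measurable inputs, with bounds uniform in $u$ and $t$. Each $\psi^u_t$ is a homeomorphism onto the closed unit ball, and $A^u(t)=-\kappa^u(t)I$ with $\kappa^u(t)$ between two positive constants.*

*Proof.* See Appendix B. ∎

The encoder records where and when the trajectory entered $\mathbb X$. The steady-state response to the input is carried by the decoder. One might expect a more refined construction with many observables to be smoother. We show next that this fails for generic systems.

### B. Obstruction in Every Dimension

With $\phi$ and $X$ from Lemma 1, define
$$
\Theta(Y):=L_XL_Y\phi . \tag{3}
$$
This function measures how the vector field $Y$ couples the fastest mode into the slowest one. For example, if $P$ is linear and diagonal, then $\Theta(Y)=\partial Y_1/\partial x_n$.

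**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\alpha,\beta\in(0,1]$, and define $\Theta$ from a pulse $v$ with $\alpha\beta\,\nu(v)>1$. If (1) has a linearization of class $(\alpha,\beta)$ and dimension $N$ with preview $h\ge0$, then*
$$
\dim_{\mathbb R}\{\Theta(Y)|_{\Omega_h}:Y\in\mathfrak g\}\le N^2/4+1,\qquad \Omega_h:=S^0_{h,0}({\rm int}\,\mathbb X).
$$

*Proof.* See Appendix C. ∎

The idea is as follows. Each future input determines curves of initial states that merge at the fastest rate. Above the threshold, a linear model must represent them by a subspace of $\mathbb R^N$. The encoder is fixed before the future input is known, so only a finite-dimensional family of subspaces is available for all futures.

The following condition rules out the conclusion of Theorem 2. It can be checked without computing eigenfunctions.

**Definition 3.** The system (1) satisfies the *multipoint rank condition* if, for every $m\ge1$, every nonempty open subset of $\mathbb X$ contains distinct points $p_1,\dots,p_m$ with the following property. For any real traceless matrices $M_1,\dots,M_m$, some $Y\in\mathfrak g$ satisfies $Y(p_j)=0$ and ${\rm D}Y(p_j)=M_j$ for all $j$.

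**Proposition 3.** *For $(F,G_1,\dots,G_d)$ in a residual subset of $C^\infty(\mathbb X,\mathbb R^n)^{d+1}$, the multipoint rank condition holds and $\dim\mathfrak g=\infty$.*

*Proof.* See Appendix D. ∎

**Theorem 3.** *Let Assumptions 1 and 2 and the multipoint rank condition hold, and let $\alpha,\beta\in(0,1]$ satisfy $\alpha\beta>1/\overline\nu$. Then (1) has no linearization of class $(\alpha,\beta)$, in any finite dimension and with any finite preview.*

*Proof.* Choose a pulse $v$ with $\alpha\beta\,\nu(v)>1$. Then $\nu(v)>1$, so $n\ge2$. Take $p_1,\dots,p_m\in\Omega_h$ as in Definition 3. If $Y(p_j)=0$, then
$$
\Theta(Y)(p_j)={\rm D}\phi(p_j)\,{\rm D}Y(p_j)\,X(p_j).
$$
The rank-one matrix $X(p_j){\rm D}\phi(p_j)$ is not a multiple of $I$. Hence this value is nonzero for some real traceless ${\rm D}Y(p_j)$. For each $j$ we can therefore find $Y_j\in\mathfrak g$ such that $\Theta(Y_j)$ is nonzero at $p_j$ and zero at the other $m-1$ points. These $m$ functions are linearly independent. As $m$ is arbitrary, Theorem 2 excludes every $N$. ∎

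*Related Work.* Topological linearization of nonautonomous systems goes back to Palmer [10]. The use of crossing times in Theorem 1 is classical; see [11] for the nonautonomous case. The addition here is a causal choice of the rate $\kappa^u$ that reaches every exponent product below $1/\overline\nu$.

For control systems, Baratchart, Chyba and Pomet [12] proved a Grobman–Hartman theorem in which the homeomorphism depends on the whole input signal. Baratchart and Pomet [13] showed that pointwise topological linearization is nongeneric. Nonstationary normal forms [14] are smooth under narrow-spectrum conditions, but for contractions they use the infinite future. Theorem 3 shows that finite preview cannot replace this dependence. Sharp Hölder exponents determined by periodic data also occur for Anosov foliations [15]. We know of no earlier obstruction of this kind that allows arbitrary lifting dimension and input memory.

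## IV. Smooth Linearization and Bilinearization

Theorem 3 concerns generic systems. For smoother decoders, we can characterize the exceptional systems as well.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1]$ and $\beta>0$ satisfy $\alpha\beta>\underline\nu$. The following statements are equivalent.*

*(a) The system (1) has a causal linearization of class $(\alpha,\beta)$ in some finite dimension $N$.*

*(b) There are a $C^\infty$ embedding $\psi:\mathbb X\to\mathbb R^{N'}$, independent of the input, and constant matrices $A,B_1,\dots,B_d$ such that $z=\psi(x)$ satisfies*
$$
\dot z=Az+\sum_{i=1}^du_iB_iz . \tag{4}
$$

*If (a) holds, one can take $N'\le\binom{N+k}{k}$ with $k=\lfloor\underline\nu/\alpha\rfloor$.*

*Proof.* See Appendix E. ∎

In this range, input memory may reduce the dimension of a model, but it does not enlarge the class of systems that have one.

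**Corollary 1.** *For a residual set of the systems satisfying Assumptions 1 and 2, the supremum of all $\beta>0$ for which a finite-dimensional causal linearization of class $(1,\beta)$ exists equals $1/\overline\nu$.*

*Proof.* Take the residual set of Proposition 3. Theorem 1 gives the lower bound, and Theorem 3 gives the upper bound if $\overline\nu>1$. If $\overline\nu=1$, a linearization with $\beta>1$ would yield (4). Then $\mathfrak g$ would act faithfully on the span of the components of $\psi$, which contradicts $\dim\mathfrak g=\infty$. ∎

**Remark 2.** The proofs of Theorems 2 and 4 use Assumption 2 only for the single map $P$. They remain valid under Assumption 1 alone if $F$ has an exponentially stable equilibrium that attracts $\mathbb X$. One then takes $v=0$ and replaces $\underline\nu$ by $\nu(0)$. The same is true of Theorem 3, with $\nu(0)$ in place of $\overline\nu$.

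*Related Work.* Bilinear models correspond to finite-dimensional invariant spaces of observables [16], [17], and the last step of our proof is this classical argument. The new step derives such a space from a nonlinear decoder that changes with the input history. For a time-invariant model with a linear observable output map, exact encoders of input–output windows were shown in [18] to be functions of the state. Conditions for input-independent bilinear embeddings are given in [4], [19], and for linear ones in [20]. Theorem 4 carries any criterion for (b) over to causal models.

The Lie algebra isomorphism assumed in [3, Theorem 5] does not by itself give a bilinearizing diffeomorphism. The fields $F=(-2x_1,-3x_2)^\top$ and $G=(x_2,x_1^2)^\top$ satisfy $[F,G]=-G$ and meet its hypotheses. However, $G$ has an isolated zero, whereas its linear part vanishes on a line. We do not use that theorem.

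## V. Examples

### A. The Duffing Oscillator

Consider
$$
\dot x_1=x_2,\qquad \dot x_2=-10x_1-7x_2-x_1^3+u,\qquad |u|\le\varepsilon,
$$
with $\mathbb X$ and $\varepsilon>0$ as in Remark 1. The eigenvalues at the origin are $-2$ and $-5$, so $\nu(0)=5/2$. For each small constant input the equilibrium is nonresonant, and a $C^\infty$ global linearization exists [2].

We verify the multipoint rank condition. Starting from $G=\partial_2$, brackets with $F$ and $\partial_1$ give $\partial_1$, $x_1^2\partial_2$ and $x_1\partial_2$. The bracket $[x_1\partial_2,F]$ then gives $x_1\partial_1-x_2\partial_2$. The four monomial terms of $F$ have distinct eigenvalues under bracketing with this field, so $x_2\partial_1\in\mathfrak g$.

Thus $\mathfrak g$ contains the Hamiltonian fields of $x_1^3$ and of all polynomials of degree at most two. Under the Poisson bracket, the quadratic forms act irreducibly on the forms of each degree, and $\{x_1^3,x_1^{j-1}x_2\}=3x_1^{j+1}$. By induction, $\mathfrak g$ contains all polynomial Hamiltonian fields. Interpolating the gradient and the Hessian of a Hamiltonian at $p_1,\dots,p_m$ proves the condition.

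Consequently, if $\alpha,\beta\le1$ and $\alpha\beta>2/5$, there is no finite-dimensional causal linearization, however small $\varepsilon$ is. In particular, there is none with Lipschitz encoder and decoder. If $\alpha,\beta\le1$ and $\alpha\beta<2/5$, there is one of dimension two for all small $\varepsilon$.

### B. Sharpness of the Smooth Threshold

Let $\nu>1$ and consider, on the disc of radius two,
$$
\dot x_1=-x_1+u,\qquad \dot x_2=-\nu x_2+\sin x_1,\qquad |u|\le1 .
$$
Both assumptions hold, and $\underline\nu=\overline\nu=\nu$ because the Jacobian is triangular. Define
$$
r(t)=\int_0^\infty e^{-s}u(t-s)\,ds,\qquad g_t(\xi)=\int_0^\infty e^{-\nu s}\sin\big(r(t-s)+e^s\xi\big)\,ds,
$$
and set $z_1=x_1-r(t)$ and $z_2=x_2-g_t(z_1)$. If $x_1(\cdot)$ is continued backward on the real line, then $g_t(z_1(t))=\int_{-\infty}^te^{-\nu(t-s)}\sin x_1(s)\,ds$. Hence $\dot z_1=-z_1$ and $\dot z_2=-\nu z_2$.

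The integrand of $g_t$ has $\mathcal H^\beta$ norm $O(e^{(\beta-\nu)s})$. After cutting off the decoder outside a bounded set, we obtain a causal linearization of class $(1,\beta)$ for every $\beta<\nu$.

On the other hand, $\mathfrak g$ contains $\cos x_1\,\partial_2$, and $[F,f(x_1)\partial_2]=(\nu f-x_1f')\partial_2$. So $\dim\mathfrak g=\infty$, and no bilinear embedding exists. The threshold in Theorem 4 therefore cannot be lowered. This example also shows that the rank condition cannot be dropped from Theorem 3.

## VI. Conclusion

We studied exact causal Koopman linearizations of uniformly contracting control-affine systems. For generic systems, the supremum of the product of the Hölder exponents of encoder and decoder is $1/\overline\nu$, and every smaller value is reached in the dimension of the state. When the product of the smoothness exponents exceeds $\underline\nu$, causal linearization is equivalent to input-independent bilinear embedding. We have not decided the equality cases or classified the nongeneric systems between the two thresholds. Approximate models are also outside the scope of these results.

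## Appendix: Collection of Proofs

### A. Proof of Lemma 1

Let $J$ be a smooth square-matrix function on $\mathbb X$, and let $\varrho$ be the spectral radius of $J(x_*)$. We claim that, for all $j\ge0$ and $\epsilon>0$,
$$
\|P^m-x_*\|_{C^j}=O\big((|\rho_1|+\epsilon)^m\big),\qquad \Big\|\prod_{i=0}^{m-1}J\circ P^i\Big\|_{C^j}=O\big((\varrho+\epsilon)^m\big), \tag{5}
$$
where the product is taken in increasing or in decreasing order.

For $j=0$, use adapted norms near $x_*$ and the uniform convergence $P^m\to x_*$. Suppose that the iterates of $P$ are bounded in $C^j$. A derivative of order $j$ of the product is a sum of at most $m^j$ terms. Each term has at most $j$ differentiated factors, which are bounded, and at most $j+1$ undifferentiated runs. This gives the second estimate in $C^j$. Taking $J={\rm D}P$ gives the first estimate in $C^{j+1}$, and (5) follows by induction.

By the chain rule, a smooth map $f$ with $f(x)=O(|x-x_*|^r)$ then satisfies
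$$
\|f\circ P^m\|_{C^j}=O\big((|\rho_1|+\epsilon)^{rm}\big). \tag{6}
$$

Choose nonzero eigenvectors $\ell\,{\rm D}P(x_*)=\rho_1\ell$ and ${\rm D}P(x_*)\xi=\rho_n\xi$, and put
$$
\phi=\lim_m\rho_1^{-m}\ell\,(P^m-x_*),\qquad X=\lim_m\rho_n^m({\rm D}P^m)^{-1}\xi .
$$
Consecutive terms of the first sequence differ by $\rho_1^{-m}f\circ P^m$, where $f$ vanishes to order two at $x_*$. Those of the second differ by $\rho_n^m({\rm D}P^m)^{-1}f\circ P^m$, where $f(x_*)=0$. By (5) and (6), both sequences converge in $C^\infty$.

The limits satisfy the stated identities, with ${\rm D}\phi(x_*)=\ell$ and $X(x_*)=\xi$. The identities propagate nonvanishing from a neighborhood of $x_*$ to all of $\mathbb X$.

For the third object, fix an integer $r>\nu(v)$. Consider the real polynomials of degree less than $r$ that vanish at $x_*$. Composition with $P$, followed by Taylor truncation at $x_*$, acts linearly on them. Let $p=(p_1,\dots,p_q)^\top$ be a basis of the spectral subspace for the eigenvalues of modulus at least $|\rho_n|$. Then $p\circ P=Mp+f$ with $f=O(|x-x_*|^r)$.

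The induced action on linear parts has eigenvalues $\rho_1,\dots,\rho_n$. The spectral subspace therefore maps onto the linear parts, so ${\rm D}p(x_*)$ is injective. Since $|\rho_1|^r<|\rho_n|$, the series
$$
y=p+\sum_{m\ge0}M^{-m-1}f\circ P^m
$$
converges in $C^\infty$. It satisfies $y\circ P=My$ and is an embedding near $x_*$. Finally, $y=M^{-m}y\circ P^m$ for large $m$ shows that it is an embedding of $\mathbb X$. ∎

### B. Proof of Theorem 1

We may assume that $\mathbb X$ is the unit ball. All constants in this proof are independent of the input and of time, and we omit the superscript $u$. Let $a(t,s)$ and $b(t,s)$ be the optimal numbers in
$$
e^{-a(t,s)}|x-x'|\le|S_{t,s}x-S_{t,s}x'|\le e^{-b(t,s)}|x-x'|,\qquad x,x'\in\mathbb X. \tag{7}
$$
Over adjacent time intervals, $a$ is subadditive and $b$ is superadditive. Gronwall's inequality gives $|a|,|b|\le\Lambda(t-s)$, where $\Lambda$ bounds the Jacobian of the right-hand side of (1). Assumption 2 gives $a\ge b\ge c(t-s)-\log C$.

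*Step 1: there is $L>0$ such that, for all inputs and all $t$,*
$$
a(t,t-L)\ge1,\qquad \alpha\beta\,a(t,t-L)\le b(t,t-L). \tag{8}
$$

The set $\mathcal K$ of all maps $S^u_{1,0}$ is compact in $C^\infty$. Fix $\zeta\in(e^{-c},1)$, and equip $\Sigma=\mathcal K^{\mathbb Z}$ with the left shift $\sigma$ and the metric
$$
{\rm dist}(\omega,\omega')=\sup_j\zeta^{|j|}\|\omega_j-\omega'_j\|_{C^1}.
$$

To check the closing property, let $\delta={\rm dist}(\omega,\sigma^m\omega)$ and let $p$ repeat the block $\omega_0,\dots,\omega_{m-1}$. Summing the inequalities $\|\omega_{j+m}-\omega_j\|_{C^1}\le\delta\zeta^{-|j|}$ gives
$$
\|\omega_j-p_j\|_{C^1}\le\frac{\delta\,\zeta^{-|j|}}{1-\zeta}\quad(j<0),\qquad \|\omega_j-p_j\|_{C^1}\le\frac{\delta\,\zeta^{m-j}}{1-\zeta}\quad(j\ge m).
$$
The sequence $\omega'$ that equals $\omega$ for $j<0$ and $p$ for $j\ge0$ then satisfies the inequalities of Proposition 1.

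Let $r(\omega)$ be the unique point of $\bigcap_m\omega_{-1}\circ\dots\circ\omega_{-m}(\mathbb X)$. Then $r(\sigma\omega)=\omega_0(r(\omega))$. Telescoping gives
$$
|r(\omega)-r(\omega')|\le C\sum_{j\ge1}e^{-c(j-1)}\|\omega_{-j}-\omega'_{-j}\|_{C^0}.
$$
Hence $r$ and $J(\omega):={\rm D}\omega_0(r(\omega))$ are Lipschitz.

A periodic $\omega$ is realized by a periodic input $v$. Its largest and smallest Lyapunov exponents satisfy $\chi_+\le-c$ and $\chi_-=\nu(v)\chi_+$. Therefore
$$
\chi_+-\alpha\beta\chi_-\le-c(1-\alpha\beta\overline\nu)<0 .
$$
By Proposition 1, the same bound holds for every ergodic measure. Apply Proposition 2 to $f_m=\log\|J_m\|+\alpha\beta\log\|J_m^{-1}\|$. It yields an integer $l$ with $f_l\le-3$ on $\Sigma$.

Given an input and a time $s$, put $\omega_j=S_{s+j+1,s+j}$. The block map $T_j=S_{s+(j+1)l,\,s+jl}$ has derivative $D_j=J_l(\sigma^{jl}\omega)$ at $r(\sigma^{jl}\omega)$. This point belongs to $S_{s+jl,s}(\mathbb X)$, a set of diameter $O(e^{-cjl})$. The maps $T_j$ are bounded in $C^2$, and the matrices $D_j^{-1}$ are bounded. So there is a constant $j_0$ such that, for $j\ge j_0$ and distinct $x,x'$ in that set,
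$$
e^{-1}\|D_j^{-1}\|^{-1}\le\frac{|T_jx-T_jx'|}{|x-x'|}\le e\,\|D_j\| .
$$
Multiplying these inequalities and using $f_l\le-3$, we find that $\alpha\beta a-b$ on $[s,s+ml]$ is at most $2\Lambda j_0l-(m-j_0)$. Thus (8) holds with $L=ml$ for large $m$.

*Step 2: choice of the rate.* Define
$$
\kappa(t)=\frac{\alpha}{L}\,a(t,t-L),\qquad K(t,s)=\int_s^t\kappa(t')\,dt' .
$$
The function $\kappa$ is continuous and causal, and it takes values in $[\alpha/L,\alpha\Lambda]$.

Let $t'$ run over the points of a grid $t_0+L\mathbb Z$ that lie in $[s,t]$. Subadditivity, superadditivity, and the bound $\Lambda L$ on each end piece give
$$
\sum_{t'}a(t',t'-L)\ge a(t,s)-3\Lambda L,\qquad \sum_{t'}b(t',t'-L)\le b(t,s)+3\Lambda L .
$$
Averaging over $t_0\in[0,L)$ and using (8), we obtain
$$
\alpha\,a(t,s)-C_1\le K(t,s)\le b(t,s)/\beta+C_1 . \tag{9}
$$

*Step 3: the encoder.* Let $r(t)$ be the unique point of $\bigcap_{s\le t}S_{t,s}(\mathbb X)$. By Assumption 1, every other $x\in\mathbb X$ equals $S_{t,s}(\xi)$ for a unique entry time $s\le t$ and entry point $\xi\in\partial\mathbb X$. Set
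$$
\psi_t(x)=e^{-K(t,s)}\xi,\qquad \psi_t(r(t))=0 .
$$
This is a causal bijection of the unit ball. The pair $(s,\xi)$ is constant along a solution, and $r(\cdot)$ is itself a solution. Hence $\dot z=-\kappa(t)z$.

*Step 4: Hölder estimates.* Let $x\ne x'$ have entry times $s\ge s'$, where $s'=-\infty$ if $x'=r(t)$. At time $s$, the first solution is at $\xi\in\partial\mathbb X$ and the second is at some point $\eta$. Put $\delta=\min\{1,s-s'\}$. Then
$$
1-|\eta|\ge c_2\delta,\qquad 1-|\psi_s(\eta)|\ge c_2\delta,\qquad |\eta-\psi_s(\eta)|\le C_2\delta .
$$
The first inequality holds because $|x|$ decreases at a uniform rate in a collar of $\partial\mathbb X$. The second follows from $\kappa\ge\alpha/L$. The third is trivial if $\delta=1$. If $\delta<1$, it holds because both points are within $O(\delta)$ of the entry point of $x'$.

Since $|\xi|=1$, both $|\xi-\eta|$ and $|\xi-\psi_s(\eta)|$ are at least $c_2\delta$, and they differ by at most $C_2\delta$. They are therefore comparable. With $\Delta=|\xi-\eta|\le2$, we get
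$$
|\psi_t(x)-\psi_t(x')|\asymp e^{-K(t,s)}\Delta,\qquad e^{-a(t,s)}\Delta\le|x-x'|\le e^{-b(t,s)}\Delta .
$$
Now (9) and $\alpha,\beta\le1$ give
$$
|\psi_t(x)-\psi_t(x')|\le C_3|x-x'|^\alpha,\qquad |x-x'|\le C_3|\psi_t(x)-\psi_t(x')|^\beta .
$$
Let $\gamma_t$ be the nearest-point projection onto the unit ball, followed by $\psi_t^{-1}$. ∎

### C. Proof of Theorem 2

We repeatedly use that the dimension of the span of finitely many functions is lower semicontinuous under pointwise convergence. This holds because linear independence is detected at finitely many points.

Let $\tau$ be the length of $v$, and let $P=S_v$. Given a pulse $w$ of length $T$, apply the input $u$ that is zero up to time $0$, equals $w$ on $[0,T]$, and then repeats $v$ forever. Let $\psi_m$ and $\gamma_m$ be the encoder and decoder at time $T+m\tau$. Let $\Phi_m$ be the transition matrix of (2) from time $-h$ to time $T+m\tau$.

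At time $-h$, the encoder sees only the zero input. Hence
$$
\psi_m\circ P^m\circ S_w=\Phi_m\Psi\quad\text{on }S^0_{h,0}(\mathbb X),\qquad \Psi:=\psi^0_{-h}\circ(S^0_{h,0})^{-1}. \tag{10}
$$
The objects $\psi_m,\gamma_m,\Phi_m$ depend on $w$, but the continuous map $\Psi$ does not.

*Step 1: a subspace for each pulse.* Put $X_w=S_w^*X$. Let $H_w\subset\mathbb R^N$ be spanned by the differences $\Psi(x)-\Psi(x')$, where $x$ and $x'$ are joined in $\Omega_h$ by an integral curve of ${\rm Re}\,X_w$ or of ${\rm Im}\,X_w$. We claim that, for all $x,x'\in\Omega_h$,
$$
\Psi(x)-\Psi(x')\in H_w\quad\Longrightarrow\quad\phi(S_wx)=\phi(S_wx'). \tag{11}
$$

We have ${\rm D}P^m\cdot X=\rho_n^m\,X\circ P^m$. Therefore each generating pair satisfies $|P^mS_wx-P^mS_wx'|=O(|\rho_n|^m)$. By (10) and the bound on the encoders, $|\Phi_mz|=O(|\rho_n|^{\alpha m})$ for each generator $z$. By linearity, this holds for every $z\in H_w$.

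For any pair as in (11), the bound on the decoders now gives
$$
|P^mS_wx-P^mS_wx'|=|\gamma_m(\Phi_m\Psi(x))-\gamma_m(\Phi_m\Psi(x'))|=O(|\rho_n|^{\alpha\beta m}).
$$
Applying $\phi$ yields $|\rho_1|^m|\phi(S_wx)-\phi(S_wx')|=O(|\rho_n|^{\alpha\beta m})$. Since $\alpha\beta\,\nu(v)>1$ means $|\rho_n|^{\alpha\beta}<|\rho_1|$, this proves (11).

In particular, for any two pulses $w$ and $w'$,
$$
H_w=H_{w'}\quad\Longrightarrow\quad L_{X_w}(\phi\circ S_{w'})=0\ \text{ on }\Omega_h . \tag{12}
$$

*Step 2: varying the pulse.* A continuous function is constant along the integral curves of a smooth real vector field $Z$ if and only if its derivative along $Z$ vanishes as a distribution. Apply this to the linear combinations of the components of $\Psi$ and compare annihilators. It follows that
$$
H_w={\rm span}\Big\{\int\Psi\,{\rm div}(\chi Z)\,dx:\ \chi\in C_c^\infty(\Omega_h),\ Z\in\{{\rm Re}\,X_w,\,{\rm Im}\,X_w\}\Big\}. \tag{13}
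$$

Take $\eta^1,\dots,\eta^p\in C_c^\infty((0,T),\mathbb R^d)$ and consider the pulses $w+\sum_j\theta_j\eta^j$ for small $\theta\in\mathbb R^p$. Write $S_\theta,X_\theta,H_\theta$ for the associated objects. The vectors in (13) depend smoothly on $\theta$, although $\Psi$ need not be differentiable.

Any neighborhood of $\theta=0$ contains a nonempty open set on which $\dim H_\theta$ takes its largest value $l$ in that neighborhood. On this set, $\theta\mapsto H_\theta$ is a smooth map into a Grassmannian of dimension $l(N-l)\le N^2/4$. On a smaller nonempty open set, this map has constant rank. Its fibers there are submanifolds of codimension at most $N^2/4$.

Fix $\theta$ in the smaller set. By (12), $L_{X_\theta}(\phi\circ S_{\theta'})=0$ for all $\theta'$ in the fiber through $\theta$. Differentiating in $\theta'$ along the fiber shows that the functions
$$
L_{X_\theta}\big(\partial_{\theta_j}(\phi\circ S_\theta)\big),\qquad j=1,\dots,p, \tag{14}
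$$
span a real space of dimension at most $N^2/4$. Such points $\theta$ accumulate at $0$, so the same bound holds at $\theta=0$.

The first variation formula gives $\partial_{\theta_j}S_\theta|_{\theta=0}=Y_j\circ S_w$, where
$$
Y_j=\int_0^T\sum_i\eta^j_i(s)\,(S^w_{T,s})_*G_i\,ds .
$$
At $\theta=0$, the functions (14) are therefore $\Theta(Y_j)\circ S_w$. Letting the $\eta^j$ approach Dirac masses, we conclude that, on $S_w(\Omega_h)$,
$$
\dim{\rm span}_{\mathbb R}\big\{\Theta\big((S^w_{T,s})_*G_i\big):\ 0\le s\le T,\ 1\le i\le d\big\}\le N^2/4 . \tag{15}
$$

*Step 3: passage to the Lie algebra.* We use a maximal rank argument in the manner of Krener [21]. Fix an open set $\Omega$ with compact closure in $\Omega_h$. There is $T_0>0$ such that $\overline\Omega\subset S^u_{t,s}(\Omega_h)$ for every input whenever $0\le t-s\le T_0$.

For a measurable input $u$ on $[0,T]$ with $0<T<T_0$, let $E(u)$ be the span in (15), formed with $u$ and restricted to $\Omega$. Approximating $u$ by pulses gives $\dim E(u)\le N^2/4$.

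Given $\epsilon\in(0,T_0)$, choose $u$ that maximizes $\dim E(u)$ among the inputs of length less than $\epsilon$. Let $R=S^u_{T,0}$. Placing a short input before $u$ keeps all the generators of $E(u)$. By maximality, it leaves this space unchanged. Hence, for $a_1,\dots,a_m\in\mathbb U$ and small $t_1,\dots,t_m\ge0$,
$$
\Theta\big(R_*(e^{t_1F^{a_1}})_*\cdots(e^{t_mF^{a_m}})_*G_i\big)\big|_\Omega\in E(u),
$$
where $e^{tF^a}$ is the flow of $F^a$. Differentiating once in each $t_j$ at zero gives
$$
\Theta\big(R_*\,{\rm ad}_{F^{a_1}}\cdots{\rm ad}_{F^{a_m}}G_i\big)\big|_\Omega\in E(u).
$$

The fields $F^a$ span the same space as $F,G_1,\dots,G_d$. So these brackets, with $m\ge0$, span the ideal $\mathfrak g_0$ generated by the $G_i$. Thus $\dim\Theta(R_*\mathfrak g_0)|_\Omega\le N^2/4$.

As $\epsilon\to0$, the map $R$ tends to the identity in $C^\infty$. Hence $\dim\Theta(\mathfrak g_0)|_\Omega\le N^2/4$. The set $\Omega$ was arbitrary and $\mathfrak g=\mathfrak g_0+\mathbb RF$, so the theorem follows. ∎

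### D. Proof of Proposition 3

This is a first-jet version of generic ensemble controllability (cf. [22]). Fix distinct interior points $p_1,\dots,p_m$. Consider the systems for which the map
$$
\mathfrak g\ni Y\mapsto\big(Y(p_j),{\rm D}Y(p_j)\big)_{j=1}^m\in\mathbb R^{m(n+n^2)} \tag{16}
$$
is surjective. They form an open set, since surjectivity is witnessed by finitely many brackets.

For $F=\partial_1$, we have ${\rm ad}_F^{2l}G_1=\partial_1^{2l}G_1$. The images of these fields under (16), for $0\le l<m(n+n^2)$, involve pairwise different Taylor coefficients of $G_1$. By Hermite interpolation, we can choose $G_1$ so that they form a basis.

Along the segment from any given system to this one, the determinant of these images is a nonzero polynomial in the segment parameter. The open set is therefore dense. Intersect these sets over all finite tuples of distinct rational interior points. Every system in the intersection has both asserted properties. ∎

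### E. Proof of Theorem 4

Assume (b). Take $\psi^u_t=\psi$ and $A^u(t)=A+\sum_iu_i(t)B_i$. As the decoder, take a smooth, compactly supported extension of $\psi^{-1}$. This gives (a).

Assume (a). Since $\beta>\underline\nu/\alpha\ge k$, we may replace $\beta$ by $\min\{\beta,k+1\}$. Then $k<\beta\le k+1$, and still $\alpha\beta>\underline\nu$. Choose a pulse $v$ with $\nu(v)<\alpha\beta$, and let $P=S_v$. Take $y$ and $M$ from Lemma 1, and extend $y$ to a smooth, compactly supported map on $\mathbb R^n$.

For any pulse $w$, the identity (10) holds on $\mathbb X$ with $h=0$ and $\Psi=\psi^0_0$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ in the components of $\Psi$. It does not depend on $w$, and $\dim\mathcal P\le\binom{N+k}{k}$.

The maps $y\circ\gamma_m$ are bounded in $\mathcal H^\beta$. Let $Q_m$ be the Taylor polynomial of degree $k$ of $y\circ\gamma_m$ at $\Phi_m\Psi(0)$. By (5) and (10), the set $\Phi_m\Psi(\mathbb X)$ has diameter $O((|\rho_1|+\epsilon)^{\alpha m})$ for every $\epsilon>0$. Hence, uniformly on $\mathbb X$,
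$$
M^m\,y\circ S_w=y\circ\gamma_m\circ(\Phi_m\Psi)=Q_m(\Phi_m\Psi)+O\big((|\rho_1|+\epsilon)^{\alpha\beta m}\big).
$$
We have $\|M^{-m}\|=O((|\rho_n|-\epsilon)^{-m})$ and $|\rho_1|^{\alpha\beta}<|\rho_n|$. Taking $\epsilon$ small, we obtain
$$
y\circ S_w=\lim_{m\to\infty}M^{-m}Q_m(\Phi_m\Psi)
$$
uniformly on $\mathbb X$. The components of every term on the right lie in $\mathcal P$, which is closed because it is finite-dimensional. So the components of $y\circ S_w$ lie in $\mathcal P$. By density of the pulses, the same holds for $y\circ S^u_{T,0}$, for all measurable $u$ and all $T\ge0$.

Let $W\subset\mathcal P$ be the span of all these components. It consists of smooth functions and contains the components of $y$. By concatenation of inputs, $W$ is invariant under composition with the forward flow of every $F^a$, $a\in\mathbb U$. Since $W$ is finite-dimensional, it is invariant under each $L_{F^a}$, and hence under $L_F,L_{G_1},\dots,L_{G_d}$.

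Let $\psi$ list a basis of $W$. Then $\psi$ satisfies (4). It is an embedding because the embedding $y$ is a linear function of it. ∎

## References

[1] A. Mauroy, I. Mezić, and Y. Susuki, Eds., *The Koopman Operator in Systems and Control*. Springer, 2020.

[2] M. D. Kvalheim and S. Revzen, "Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits," *Physica D*, vol. 425, 132959, 2021.

[3] N. Katayama, A. Mauroy, and Y. Susuki, "Global linearization of parameterized nonlinear systems with stable equilibrium point using the Koopman operator," arXiv:2604.04711, 2026.

[4] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438, 2026.

[5] J. L. Proctor, S. L. Brunton, and J. N. Kutz, "Generalizing Koopman theory to allow for inputs and control," *SIAM J. Appl. Dyn. Syst.*, vol. 17, pp. 909–930, 2018.

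[6] B. Lusch, J. N. Kutz, and S. L. Brunton, "Deep learning for universal linear embeddings of nonlinear dynamics," *Nat. Commun.*, vol. 9, 4950, 2018.

[7] B. Kalinin, "Livšic theorem for matrix cocycles," *Ann. of Math.*, vol. 173, pp. 1025–1042, 2011.

[8] S. J. Schreiber, "On growth rates of subadditive functions for semiflows," *J. Differential Equations*, vol. 148, pp. 334–350, 1998.

[9] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[10] K. J. Palmer, "A generalization of Hartman's linearization theorem," *J. Math. Anal. Appl.*, vol. 41, pp. 753–758, 1973.

[11] F. Lin, "Hartman's linearization on nonautonomous unbounded system," *Nonlinear Anal.*, vol. 66, pp. 38–50, 2007.

[12] L. Baratchart, M. Chyba, and J.-B. Pomet, "A Grobman–Hartman theorem for control systems," *J. Dynam. Differential Equations*, vol. 19, pp. 75–107, 2007.

[13] L. Baratchart and J.-B. Pomet, "On local linearization of control systems," *J. Dyn. Control Syst.*, vol. 15, pp. 471–536, 2009.

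[14] M. Guysinsky and A. Katok, "Normal forms and invariant geometric structures for dynamical systems with invariant contracting foliations," *Math. Res. Lett.*, vol. 5, pp. 149–163, 1998.

[15] B. Hasselblatt and A. Wilkinson, "Prevalence of non-Lipschitz Anosov foliations," *Ergodic Theory Dynam. Systems*, vol. 19, pp. 643–656, 1999.

[16] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input–output differential systems," *SIAM J. Control Optim.*, vol. 21, pp. 721–728, 1983.

[17] D. Goswami and D. A. Paley, "Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach," *IEEE Trans. Autom. Control*, vol. 67, pp. 2715–2728, 2022.

[18] M. Bartzioka and M. Khosravi, "Learning control-relevant Koopman representations from input-output trajectories," arXiv:2611.26559, 2026.

[19] M. A. Belabbas, "Rigidity for Lie algebras of locally finite derivations," arXiv:2608.12567, 2026.

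[20] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[21] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, pp. 43–52, 1974.

[22] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control Optim.*, vol. 58, pp. 1579–1596, 2020.
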